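# Learning Without a Confidence Level in Ad Hoc Networks: Exact Sample Complexity and the Collision Cost of Exploring Together

Claude

*Autonomous unpublished manuscript*

***Abstract*—$N$ players share $K>N$ channels of unknown quality and interact only through collisions. The sample complexity of their policy is the round after which the allocation being played is $\epsilon$-optimal with probability at least $1-\delta$. Existing algorithms for this criterion take $\delta$ as an input. We ask what one policy can guarantee for all $\delta$ at once. Among policies with subpolynomial regret the answer is $c/\delta$. We find the best constant $c$ in closed form, together with its exact trade-off against regret. The players can be up to $N$ times faster than a lone explorer, but only by exploring in the same rounds, and these rounds must be unpredictable. Agreeing on them consumes common randomness, which has to be produced by collisions. We prove that any feasible speed-up $s\ge2$ costs $\Theta(s\log\log T)$ collisions in $T$ rounds, with universal constants. No speed-up is possible with $o(\log\log T)$ collisions, or with asymptotically optimal regret.**

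***Index Terms*—Multi-player bandits, Sample complexity, Last-iterate guarantees, Collisions, Common randomness**

## I. Introduction

Consider an ad hoc network in which $N$ users transmit over $K$ channels. They know neither the channel gains nor their own number, and they have no control channel. Users who pick the same channel collide and earn nothing. Their common aim is to occupy the best $N$ channels.

Verma, Hanawal and Vaze [1] judge a policy for this problem by its sample complexity, its regret and its number of collisions. Their sample complexity, taken from [2], involves no stopping rule and no recommendation. It requires that in each late round the allocation *actually played* be $\epsilon$-optimal with probability at least $1-\delta$. In their DLC algorithm a Leader explores alone and then assigns channels permanently. DLC needs no knowledge of the gaps between the means, but it does need $\delta$, and a wrong assignment is never repaired.

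A network that runs indefinitely has no preferred $\delta$. We therefore ask for the sample complexity of a policy that is not given one. Such a policy must keep testing poor channels forever, and each test spoils a round. The tests cannot follow a fixed timetable, since the listed rounds would then be spoiled with probability one. Several tests in the same round spoil only that round, so the players gain by testing together. They must therefore agree on random times, and this ties sample complexity to collisions.

Our contributions are as follows.

- We determine the optimal constant $c$ in the sample complexity $c/\delta$. It is attained by a decentralized algorithm, Synchronized Learning and Coordination (SLC), which is given neither $N$, $\delta$ nor the gaps.
- We determine the exact Pareto frontier between this constant and the regret constant. A policy with optimal regret is no faster than a lone explorer.
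- We show that a speed-up $s\geq 2$ over a lone explorer requires $\Omega(s\log\log T)$ collisions, and that SLC attains it with $O(s\log\log T)$.
- With $s=1$, SLC meets the centralized regret bound round by round. Its expected loss in round $t$ is at most $(R^\star+o(1))/t$, where $R^\star\log T$ is the optimal regret, and its expected number of collisions is finite.

### A. Related Work

The logarithmic regret bound is due to Lai and Robbins [3] and, for multiple plays, to Anantharam, Varaiya and Walrand [4]. SIC-MMAB [5] approaches it by communicating through collisions. The closest algorithm to ours is that of Proutiere and Wang [6], which attains the bound of [4] with a single explorer and finite expected communication. We borrow from it the idea of exploring at the expense of the $N$th best arm. These guarantees are cumulative and do not bound the probability of a poor allocation in a given round.

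Besson and Kaufmann [7] ask for a notion of the minimal number of collisions. With shared randomness, $\sqrt T$ regret is possible without collisions [8], though gap-dependent guarantees then deteriorate [9]. Our lower bound has a different source from that of [9]. It concerns agreement on times, and would apply even to players who knew the means but were obliged to keep testing.

When $\delta$ is given, instance-wise bounds for identification are known up to doubly logarithmic factors [10], and up to constants for the best arm [11]. Uniform last-iterate guarantees [12] constrain the arm played, but also fix $\delta$, and are incompatible with sublinear expected regret [12], [13]. Unverifiable sample complexity [14] constrains only a recommendation.

We use McNaughton's wrap-around scheduling rule [15] and the familiar idea of coding information in timing [16]. Lemma 6 is in the spirit of converses for common randomness [17]. It adapts the rectangle argument of communication complexity [18] to a channel whose transcripts do not define rectangles.

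*Organization of the paper:* Section II gives the model. Section III presents and analyzes SLC, and Section IV proves the lower bounds. Section V gives examples and Section VI concludes. Supporting proofs are in the Appendix.

## II. Problem Setup

There are $K$ Bernoulli arms with distinct means in $(0,1)$, and $1\le N<K$ players. For the analysis we number the arms so that $\mu_1>\dots>\mu_K$. The players share a clock and arm labels. Their coins are private and independent, and so are their rewards.

In round $t$, player $n$ plays an arm $\pi_t(n)$ and observes her collision indicator $\eta_{n,t}$. If she is alone on the arm, she also observes a reward. The loss in round $t$ is
$$\ell_t=\sum_{k\le N}\mu_k-\sum_{n\le N}\mu_{\pi_t(n)}(1-\eta_{n,t}).$$
The regret is $\mathcal R_T=\sum_{t\le T}\mathbb E\ell_t$, and the number of collisions is $\mathcal C_T=\sum_{t\le T}\sum_n\eta_{n,t}$. Our lower bounds also allow the players to know $N$, to run different programs, and to stay idle for zero reward.

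Fix $\epsilon\ge0$. Call round $t$ an *outage* if $\ell_t>\epsilon$, and put $f(t)=\Pr\{\ell_t>\epsilon\}$. The following is the definition of [1], [2], with colliding players earning nothing.

**Definition 1.** *The sample complexity is $T(\delta)=\min\{T: f(t)\le\delta\text{ for all }t\ge T\}$.*

We consider policies that do not depend on $\delta$. For them, $1/\delta$ is the natural scale.

**Lemma 1.** *Let $\epsilon=0$. If $T(\delta)<\infty$ for every $\delta>0$ on every instance, then $\sum_t f(t)=\infty$ on every instance. In particular, $T(\delta)=O(\delta^{-a})$ is impossible for $a<1$.*

A policy is *uniformly good* if $\mathcal R_T=o(T^a)$ for every $a>0$ on every instance. This class contains every policy with $T(\delta)\le\delta^{-1-o(1)}$ on all instances at $\epsilon=0$. We study
$$c(\pi):=\limsup_{\delta\to0}\ \delta\,T(\delta)=\limsup_{t\to\infty}\ t f(t).\tag{1}$$
To see the equality, note that $f(t)\le c/t$ for all large $t$ gives $T(\delta)\le c/\delta+O(1)$, while $f(t)>c/t$ gives $T(c/t)>t$.

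Let $d$ denote the Bernoulli Kullback–Leibler divergence. For $k>N$ put $\Delta_k=\mu_N-\mu_k$ and $h_k=1/d(\mu_k,\mu_N)$. Define
$$B=\{k>N:\Delta_k>\epsilon\},\qquad A=\sum_{k\in B}h_k,\qquad c_s=\max\Big\{\max_{k\in B}h_k,\ \frac As\Big\}\quad(1\le s\le N),$$
with $c_s=0$ if $B$ is empty. Any round in which an arm of $B$ is played is an outage. The constant $c_1=A$ will be that of a lone explorer, and we call $A/c(\pi)$ the *speed-up* of $\pi$.

Finally, put $g_p=\mu_{N-p}-\mu_{N-p+1}>0$ for $1\le p<N$, and
$$R^\star=\sum_{k>N}h_k\Delta_k,\qquad R(c)=R^\star+\sum_{p=1}^{N-1}g_p\,(A-pc)_+ .$$
If the $|J|$ worst of the top $N$ arms are replaced by a set $J$ of suboptimal arms, telescoping shows that the loss is
$$\sum_{k\in J}\Delta_k+\sum_{p=1}^{N-1}g_p\,(|J|-p)_+ .\tag{2}$$
From here on, constants in $O(\cdot)$ and $o(\cdot)$ may depend on the instance and the policy.

## III. A Synchronized Algorithm

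### A. SLC Algorithm

The inputs are $K$, $\epsilon$ and a target speed-up $s\ge1$. We describe four components.

*1) Orthogonalization and indexing.* A policy for all $\delta$ cannot accept a fixed probability of failure here, so we use an error-free variant of the initializations in [1], [5], as is done in [6].

The players repeat a trial of $K+1$ rounds. Each first plays a uniformly random arm. In the next $K$ rounds, those who were alone stay, and those who collided sweep all arms in order. Either every player sees a collision during the trial or nobody does. All therefore stop after the same trial, holding distinct arms.

Next, for each arm in turn, its holder (if any) sweeps all arms for $K$ rounds while the others stay. Everyone learns which arms are held, and hence $N$ and a distinct rank in $[N]$. The total duration has an exponential tail.

The players replace $s$ by $\min\{s,N\}$ and put $r=\lceil s\rceil$. Rank 1 is the *Leader*, and ranks $1,\dots,r$ form the *crew*.

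*2) Exploration plan.* Given a vector $\nu$ of distinct means in $(0,1)$, compute $h_k$, $B$, $A$ and $c=c_s$ for $\nu$. Lay half-open intervals of lengths $h_k$, $k\in B$, end to end on $[0,A)$, in order of decreasing $\nu_k$. For $z\in[0,c)$, let $J(z)$ be the set of arms whose intervals meet $\{z,z+c,z+2c,\dots\}$. Let $S(z)$ be the top $N$ arms of $\nu$ with the worst $|J(z)|$ replaced by $J(z)$.

Give each set $S$ the weight $x_S(\nu)$ equal to the length of $\{z:S(z)=S\}$. In addition, for each suboptimal $k\notin B$, give weight $h_k$ to the set obtained by replacing the $N$th best arm by $k$.

**Lemma 2.** *Let $\ell(S)$ be the loss of the set $S$. All quantities below are computed for $\nu$.*

1. *$\sum_{S\ni k}x_S=h_k$ for every suboptimal $k$.*
2. *Every set of positive weight contains the best $N-r$ arms.*
3. *$\sum_{S:\ell(S)>\epsilon}x_S=c_s$ and $\sum_S x_S\ell(S)=R(c_s)$.*
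4. *The map $x$ is continuous at $\nu$ if no $\Delta_k$ equals $\epsilon$.*

*3) Random timing and messages.* A *window of width $w$* is a set of rounds of the form $\{t:u-1\le\log t<u+w+1\}$. To *spread* $m$ tasks over it with offset $U\in[0,1)$, perform task $j$ in round
$$\big\lfloor\exp\big(u+w\cdot\operatorname{frac}(U+j/m)\big)\big\rfloor .$$
These rounds are distinct if $e^uw\ge m$. The offsets that place a given task in round $t$ form an arc of length at most $1/(wt)$. Hence
$$\Pr\{\text{a given task falls in round }t\}\le\frac1{wt}+\frac1G\tag{3}$$
if $U$ is uniform on the multiples of $1/G$. The term $1/G$ is absent if $U$ is uniform on $[0,1)$. Unless stated otherwise, offsets are fresh, private and uniform on $[0,1)$.

Phase $i$ consists of the rounds with $i^2\le\log t<(i+1)^2$. Each player has a commonly known *home* arm, which she plays unless instructed otherwise.

A *message* in phase $i$ is an integer $v$ between $1$ and $L_i=\lfloor e^{i^2}\rfloor$, and it has its own window. The sender spreads one task to obtain a round $t_0$. She plays the receiver's home arm in rounds $t_0$ and $t_0+v$, and the receiver reads $v$ from the difference. Since $v\le t_0$, both rounds lie in the window, and
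$$\Pr\{t\in\{t_0,t_0+v\}\}\le 3/(wt).\tag{4}$$
Each message adds four to the collision count.

*4) Learning phases.* All players hold a list $H$ of $N$ arms, ordered from best to worst. The home of rank $n$ is the $n$th arm from the end of $H$. The crew also holds a vector $\nu$ and an offset $U$. Initially $H$ is any fixed list and $\nu=0$.

Phase $i$ is divided into one long window of width $W_i$, followed by $8N-5$ short windows of width $w_i=i^{4/5}$. Thus $W_i\sim2i$. Step 1 below uses the long window. Steps 2, 4 and 5 use one short window each, Step 3 uses $N-1$, and Step 6 uses $7(N-1)$.

The players start with the first full phase $i\ge i_0$ after initialization. The constant $i_0=i_0(K)$ is large enough that, from then on, $W_i\ge i$, all tasks fit in distinct rounds, and $H$ and $\nu$ each fit in one message. It exists because the numbers of tasks and of possible values are polynomial in $i$.

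---

**SLC: phase $i$**

1. **Joint exploration.** If $\nu$ has distinct entries in $(0,1)$ and $H$ lists its best $N$ arms in order, put
$$m_S=\big\lceil 2i\,(1+i^{-1/8})\min\{x_S(\nu),\log i\}\big\rceil .$$
Otherwise put all $m_S=0$. The crew lists $m_S$ tasks for each $S$ in a fixed order and spreads them with the shared offset $U$. In a task for $S$, the other players stay home and the crew takes the remaining $r$ arms of $S$ in order of label. Let $M_{n,k}$ and $Y_{n,k}$ be the number and the sum of the rewards of player $n$ from arm $k$ in all such tasks so far. Put $M_k=\sum_nM_{n,k}$, which the Leader knows.
2. **Rotation.** The players cycle through $H$ for $Ni^3$ rounds. For $k\in H$, the Leader computes the mean $a_k$ of her $i^3$ new samples.
3. **Alarms.** A crew member $n$ raises an alarm if $Y_{n,k}>\nu_kM_{n,k}+i^{7/4}$ for some $k\notin H$. A non-Leader reports an alarm by one message to the Leader.
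4. **Test.** Put $\theta=\min_{k\in H}a_k-i^{-1/3}$ and $b_k=\nu_k+Ni^{7/4}/M_k$, with $b_k=\infty$ if $M_k=0$. The test passes if there is no alarm and every $k\notin H$ satisfies
$$b_k<\theta\quad\text{and}\quad M_k\,d(b_k,\theta)\ge(i+3)^2 .$$
If it passes, the next list is $H$ sorted by the $a_k$. Otherwise the Leader *audits*. She spreads $i^3$ plays of every $k\notin H$, computes their means $a_k$, and lists the $N$ arms with the largest $a_k$ in order.
5. **Refresh.** If $i$ is a power of two, the Leader spreads $\lceil i^{3/4}\rceil$ plays of every $k\notin H$. The next $\nu$ consists of their means and of the $a_k$, $k\in H$. She draws the next $U$ uniformly from the multiples of $L_i^{-5}$ in $[0,1)$.
6. **Announcements.** If the list has changed, the Leader sends it to every other player. After a refresh, she sends $\nu$ (one message) and $U$ (five messages) to every other crew member. New values take effect in phase $i+1$.

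---

### B. Analysis of SLC

**Theorem 1.** *Let $1\le s\le N$. SLC is uniformly good, and*
$$\mathbb E\,\mathcal C_T\le12(\lceil s\rceil-1)\log_2\log T+O(1).$$
*On every instance in which no $\Delta_k$ equals $\epsilon$, and so on every instance if $\epsilon=0$,*
$$c(\mathrm{SLC})\le c_s\qquad\text{and}\qquad\limsup_{t\to\infty}\ t\,\mathbb E\ell_t\le R(c_s).$$
*In particular, $\limsup_T\mathcal R_T/\log T\le R(c_s)$.*

We realize the rewards as independent tapes. There is one tape for each player–arm pair in Step 1, and one for each phase and arm in each of Steps 2, 4 and 5. All other rewards are ignored by the algorithm.

Call the sequence of lists, vectors $\nu$, counts, alarms and audits the *record*. Offsets affect when a sample is taken, but not who takes it or which tape entries have been read by the end of a step. Messages are always decoded correctly. The record is therefore a function of the tapes and the initialization, and is *independent of all offsets*. Note also that $M_k=O(i^2\log i)$ in phase $i$, deterministically.

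The next two lemmas hold on every instance and are proved in the Appendix.

**Lemma 3.** *With probability $1-o(e^{-(i+1)^2})$, phase $i$ is run with $H=(1,\dots,N)$.*

**Lemma 4.** *Except with probability smaller than any inverse power of $i$, phase $i$ is run with $\|\nu-\mu\|_\infty\le2i^{-1/3}$ and its test passes.*

*Proof of Theorem 1.* Let $t$ lie in phase $i$, so that $t<e^{(i+1)^2}$. By Lemma 3, the homes are the top $N$ arms except with probability $o(1/t)$. In that case loss occurs only in spread tasks and in messages. We condition on the record and apply (3) and (4).

- A message uses round $t$ with probability at most $3/(w_it)=o(1/t)$.
- A refresh uses it with probability $O(i^{3/4}/(w_it))=o(1/t)$.
- An audit uses it with probability at most $\Pr\{\text{audit}\}\,Ki^3/(w_it)$, which is $o(1/t)$ by Lemma 4.

Any offset used in Step 1 was drawn in a phase $j\ge i/2$. Its grid has size $G=L_j^5\ge e^{5i^2/4}/32$, so $1/G=o(1/(W_it))$. Round $t$ is therefore a task for $S$ with probability at most
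$$(1+o(1))\,\frac{\mathbb E\,m_S}{W_i\,t}.$$
Since $m_S/W_i=O(\log i)$ always, we get $\mathbb E\ell_t=O(t^{-1}\log\log t)$, and SLC is uniformly good.

If $x$ is continuous at $\mu$, Lemma 4 gives $\mathbb E\,m_S/W_i\le x_S(\mu)+o(1)$. Summing over $S$ with Lemma 2 yields $tf(t)\le c_s+o(1)$ and $t\,\mathbb E\ell_t\le R(c_s)+o(1)$.

After initialization, only messages cause collisions. Changes of the list have finite expected number by Lemma 3. So do alarms, by Lemma 4, because an alarm makes the test fail. Each refresh costs $24(r-1)$ collisions, and at most $1+\frac12\log_2\log T$ refreshes occur by round $T$. ∎

## IV. Lower Bounds

Let $N_k(T)$ be the number of collision-free plays of arm $k$ up to round $T$. We use the classical bound of [3], [4], whose short proof is recalled in the Appendix.

**Lemma 5.** *For a uniformly good policy, $k>N$ and $\gamma\in(0,1)$, we have $\Pr\{N_k(T)\ge(1-\gamma)h_k\log T\}\to1$.*

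### A. Sample Complexity and Regret

**Theorem 2.** *Every uniformly good policy, even a centralized one, satisfies*
$$c(\pi)\ge c_N\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge R(c(\pi)).$$

*Proof.* Write $c=c(\pi)$, and let $F$ be the number of outages up to round $T$. By (1), $\mathbb EF\le(c+o(1))\log T$ if $c$ is finite. By Lemma 5, $\mathbb EN_k(T)\ge(h_k-o(1))\log T$. We have $N_k(T)\le F$ for $k\in B$ and $\sum_{k\in B}N_k(T)\le NF$. These give $c\ge c_N$.

Let $J_t$ be the set of suboptimal arms played without collision in round $t$. At most $N-|J_t|$ top arms earn a reward, so $\ell_t$ is at least the expression (2) with $J=J_t$. Summed over rounds, the first term of (2) has expectation at least $(R^\star-o(1))\log T$. For the second term, restricting to outages gives
$$\sum_{t\le T}(|J_t|-p)_+\ \ge\ \sum_{k\in B}N_k(T)-pF .$$
The left side is also nonnegative. Its expectation is therefore at least $((A-pc)_+-o(1))\log T$. ∎

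### B. Collisions

**Theorem 3.** *Every uniformly good decentralized policy with $c(\pi)<A$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal C_T}{\log_2\log T}\ \ge\ \frac1{140}\left(\sqrt{\frac{A}{c(\pi)}}-1\right)^2 .$$

The idea is that a joint exploration near round $t$ requires agreement on about $\log t$ random bits, while a collision in round $t'$ supplies only $O(\log t')$ bits. A player must therefore collide again each time $\log t$ grows by a constant factor.

Put $\tau_j=\exp(2^j)$. For $j\ge1$, *block $j$* consists of the rounds in $(\tau_{j-1},\tau_j]$. Player $n$ is *light* in block $j$ if
$$\sum_{t\le\tau_j}\eta_{n,t}\log t\le 2^j/12,$$
and *heavy* otherwise. A player *explores* when she plays an arm of $B$. Let $E_j$ be the event that, in some round of block $j$, a light player explores and some other player explores too.

**Lemma 6.** *If $f(t)=O(1/t)$, then $\Pr(E_j)=O(\tau_{j-1}^{-1/15})$.*

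*Proof.* By a union bound it suffices to treat one player $n$. Write $\tau=\tau_{j-1}$. Let $\alpha$ consist of her coins and reward tapes, and let $\beta$ consist of those of all other players. Then $\alpha$ and $\beta$ are independent and determine the run. Let $Z=Z(\alpha,\beta)$ be the set of pairs $(t,k)$, $t\le\tau_j$, such that she collides on arm $k$ in round $t$.

*Step 1: light transcripts are few.* Let $\mathcal Z$ be the set of values of $Z$ that make her light. Each $z\in\mathcal Z$ has $\prod_{(t,k)\in z}t^{-2}\ge\tau^{-1/3}$. Over all possible $z$, these products sum to at most $\prod_{t\ge1}(1+K/t^2)\le e^{2K}$. Hence $|\mathcal Z|\le e^{2K}\tau^{1/3}$.

*Step 2: each side can be simulated.* The pair $(\alpha,Z)$ determines her actions up to round $\tau_j$. By induction on $t$, the pair $(\beta,Z)$ determines the actions of all the others. Indeed, one of them collides on arm $k$ in round $t$ exactly when another of them plays $k$ or $(t,k)\in Z$.

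For any $z$, let $D(\alpha,z)$ be the set of rounds in which player $n$ explores when simulated from $(\alpha,z)$. Let $D'(\beta,z)$ be the set of rounds in which some other player explores when they are simulated from $(\beta,z)$. Exploration causes an outage, so
$$\sum_z\Pr\{Z=z,\ t\in D(\alpha,z)\}\le f(t),\tag{5}$$
and the same holds for $D'$.

*Step 3: decoupling.* Conditioning on $Z$ does not leave $\alpha$ and $\beta$ independent, because the absence of a collision constrains both. Instead, define
$$p(\alpha,z)=\Pr\{Z=z\mid\alpha\},\qquad q(\beta,z)=\Pr\{Z=z\mid\beta\},\qquad\rho=\tau^{-2/5}.$$
Then
$$\Pr\{Z\in\mathcal Z,\ p(\alpha,Z)<\rho\}=\mathbb E\sum_{z\in\mathcal Z}p(\alpha,z)\mathbf 1\{p(\alpha,z)<\rho\}\le\rho|\mathcal Z|=O(\tau^{-1/15}),$$
and likewise for $q$. For each fixed $z$,
$$\Pr\{p(\alpha,z)\ge\rho,\ t\in D(\alpha,z)\}\le\rho^{-1}\Pr\{Z=z,\ t\in D(\alpha,z)\},$$
and likewise for $q$ and $D'$. The event on the left depends only on $\alpha$, and its counterpart only on $\beta$. Multiplying their probabilities, summing over $z$ and using (5) gives
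$$\Pr\{p(\alpha,Z)\ge\rho,\ q(\beta,Z)\ge\rho,\ t\in D(\alpha,Z)\cap D'(\beta,Z)\}\le f(t)^2/\rho^2 .$$
The sum of this bound over the rounds of block $j$ is $O(\tau^{-1}\rho^{-2})=O(\tau^{-1/5})$. ∎

*Proof of Theorem 3.* Let $Q_j$ be the number of heavy players in block $j$. Then $Q_j\le12\cdot2^{-j}\sum_n\sum_{t\le\tau_j}\eta_{n,t}\log t$. Since $\log t\sum_{j:\,2^j\ge\log t}2^{-j}\le2$, we obtain
$$\sum_{j\le I}Q_j\le24\,\mathcal C_{\tau_I}.$$
Put $V_j=Q_j+N\mathbf 1_{E_j}$. By Lemma 6,
$$\sum_{j\le I}\mathbb EV_j\le24\,\mathbb E\,\mathcal C_{\tau_I}+O(1).\tag{6}$$

Outside $E_j$, a round of block $j$ has either at most one explorer or only heavy explorers. So in all cases it has at most $1+V_j$ explorers. Let $F_j$ be the number of outages in block $j$, and put $X_i=\sum_{k\in B}N_k(\tau_i)$. Then $X_i\le2N+\sum_{j\le i}(1+V_j)F_j$, and hence
$$\sqrt{X_i}\le\sqrt{2N}+\Big(\sum_{j\le i}F_j\Big)^{1/2}+\sum_{j\le i}\sqrt{V_jF_j}.$$

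Fix $c'\in(c(\pi),A)$. By (1), $\mathbb EF_j\le c'2^{j-1}$ for all but finitely many $j$. By Lemma 5, $\mathbb E\sqrt{X_i}\ge(1-o(1))\sqrt{A2^i}$. Take expectations, apply the Cauchy–Schwarz inequality and divide by $\sqrt{c'2^i}$:
$$\sqrt{A/c'}-1\le o(1)+\sum_{j\le i}2^{(j-i-1)/2}\sqrt{\mathbb EV_j}.$$
Now average over $i\le I$. Using $\sum_{m\ge1}2^{-m/2}=1+\sqrt2$, concavity of the square root and (6), we get
$$\sqrt{A/c'}-1\le o(1)+(1+\sqrt2)\sqrt{\frac{24\,\mathbb E\,\mathcal C_{\tau_I}+O(1)}{I}} .$$
We have $24(1+\sqrt2)^2<140$ and $I=\log_2\log\tau_I$. Since $\mathcal C_T$ is nondecreasing, the bound extends from the times $\tau_I$ to all $T$. Let $c'$ decrease to $c(\pi)$. ∎

### C. The Three Criteria Together

**Corollary 1.** *Fix an instance with $B\neq\emptyset$ and no $\Delta_k$ equal to $\epsilon$. Among uniformly good decentralized policies, the following hold.*

1. *The least value of $c(\pi)$ is $c_N$. The largest speed-up is $s^\star=\min\{N,\ A/\max_{k\in B}h_k\}$.*
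2. *For $c\in[c_N,A]$, the least value of $\limsup\mathcal R_T/\log T$ subject to $c(\pi)\le c$ is $R(c)$. A policy with regret constant $R^\star$ has $c(\pi)\ge A$.*
3. *For $2\le s\le s^\star$, the least value of $\limsup\mathbb E\,\mathcal C_T/\log_2\log T$ subject to speed-up at least $s$ lies in $[s/1680,\ 12s]$.*
4. *Subject to $\mathbb E\,\mathcal C_T=o(\log\log T)$, the least value of $c(\pi)$ is $A$. It is attained with finitely many collisions in expectation.*

*Proof.* For $1\le s\le s^\star$ we have $c_s=A/s$, so Theorem 1 gives all the upper bounds. Theorems 2 and 3 give the lower bounds. For the last claim of part 2, note that $R(c)>R^\star$ when $c<A$ and $N\ge2$, while $c_N=A$ when $N=1$. For part 3, use $(\sqrt s-1)^2\ge s/12$ for $s\ge2$. ∎

## V. Examples

We evaluate the formulas at $\epsilon=0$. No simulation is involved.

The first experiment of [1] has $K=10$, $N=6$ and means $0.95,0.90,\dots,0.50$. Here $(h_7,\dots,h_{10})\approx(173,44,20,11)$. A policy with the optimal regret constant $R^\star\approx18.4$ has $c(\pi)\ge A\approx249$. The fastest policies have $c(\pi)\approx173$, and their regret constant is at least $R(c_N)\approx22.2$.

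Now let $K>2N$, with the top means tightly clustered around $0.6$ and the others around $0.4$. Then $s^\star=N$, and $R(c_N)$ is close to $R^\star$. The full speed-up costs almost no regret, but it requires $\Theta(N\log\log T)$ collisions. Any uniformly good policy with bounded expected collisions, such as that of [6], has a sample complexity constant at least $N$ times larger.

## VI. Conclusion

We studied the sample complexity criterion of [1] for policies that are not given a confidence level. We found its optimal constant, the exact trade-off with regret, and the collision cost of every speed-up of at least two, up to a universal factor. Collisions are needed here even when the players have nothing new to report about the channels, because they must keep agreeing on unpredictable rounds.

The results are asymptotic, and SLC is not tuned for short horizons. The sharp constant in the collision bound remains open. So does the optimal constant for $\epsilon>0$ when linear regret is tolerated, since such policies need not be uniformly good.

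## VII. Appendix

*Proof of Lemma 1.* Suppose that $\sum_tf(t)<\infty$ under $\mu$. Then arm $K$ is almost surely played finitely often, so $\Pr_\mu\{N_K(\infty)\le m\}\ge1/2$ for some $m$. Let $\lambda$ be obtained by raising the mean of arm $K$ to a value in $(\mu_1,1)$. Each sample of this arm has likelihood ratio at least some $\kappa\in(0,1)$. Thus $\Pr_\lambda\{N_K(T)\le m\}\ge\kappa^m/2$ for every $T$, and so also for $T=\infty$. On that event all late rounds are outages under $\lambda$. Fatou's lemma gives $\liminf_t f(t)>0$ under $\lambda$, a contradiction.

Finally, $T(\delta)=O(\delta^{-a})$ gives $f(t)=O(t^{-1/a})$, which is summable for $a<1$. ∎

*Proof of Lemma 2.* The sets added for arms $k\notin B$ have loss $\Delta_k\le\epsilon$. They contribute $h_k\Delta_k$ to the weighted loss and have the other stated properties. It remains to treat the sets $S(z)$ when $B\ne\emptyset$.

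Since $h_k\le c$, each interval contains at most one of the points $z+lc$. So $\{z:k\in J(z)\}$ has length $h_k$, which is part 1. Also $|J(z)|\in\{\lfloor A/c\rfloor,\lceil A/c\rceil\}$ and $1\le A/c\le s$, which gives part 2.

Each $S(z)$ contains an arm of $B$, so the sets with loss above $\epsilon$ have total weight $c$. For an integer $p$, the function $|J(z)|-p$ does not take both signs, and its integral is $A-pc$. Hence $\int_0^c(|J(z)|-p)_+\,dz=(A-pc)_+$. Part 3 now follows from (2).

For part 4, the order of the arms and the set $B$ are constant near $\nu$. The set $J(z)$ is determined by comparing the points $z+lc$, $0\le l\le N$, with the endpoints of the intervals. These all vary continuously with $\nu$, and the comparisons are strict for all but finitely many $z$. Dominated convergence gives continuity. ∎

*Proof of Lemma 3.* We show that phase $i$ is run and produces the correct list, except with probability $o(e^{-(i+2)^2})$. Shifting the index then gives the lemma.

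Initialization is unfinished at the start of phase $i$ with probability $\exp(-\Omega(e^{i^2}))$. By Hoeffding's inequality, all the $a_k$ computed in phase $i$ are within $i^{-1/3}$ of the true means, except with probability $2Ke^{-2i^{7/3}}$. Exclude these two events. For large $i$, the new list is then correct after an audit. It is also correct after a passed test if $H$ consists of the top $N$ arms.

Suppose instead that the test passes while some $k\le N$ is missing from $H$. Then $H$ contains a suboptimal arm, so $\theta\le\mu_{N+1}<\mu_k$. There was no alarm, so the pooled mean $\hat\mu_k=\sum_nY_{n,k}/M_k$ is at most $b_k$. Therefore
$$\hat\mu_k<\mu_k\qquad\text{and}\qquad M_k\,d(\hat\mu_k,\mu_k)\ge M_k\,d(b_k,\theta)\ge(i+3)^2 .$$
For a fixed count vector $(M_{1,k},\dots,M_{N,k})$, the corresponding tape prefixes satisfy these inequalities with probability at most $e^{-(i+3)^2}$, by the Chernoff bound. The number of possible count vectors is polynomial in $i$. A union bound over them and over $k$ completes the proof. ∎

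*Proof of Lemma 4.* Consider the following events.

- (a) Every phase $j\ge\sqrt i/2$ is run.
- (b) For $\sqrt i/2\le j\le i$, all the $a_k$ and $\nu_k$ computed in phase $j$ are within $j^{-1/3}$ of $\mu_k$.
- (c) Every phase $j\in[\sqrt i,i]$ has $H=(1,\dots,N)$.
- (d) In phase $i$, $Y_{n,k}\le\mu_kM_{n,k}+i^{3/2}$ for all $n$ and $k$.

Each fails with probability smaller than any inverse power of $i$. For (a), this follows from the exponential tail of the initialization. For (b), Hoeffding's inequality gives $2e^{-2j^{1/12}}$ per estimate. For (c), use Lemma 3. For (d), use Hoeffding's inequality with a union bound over the $O(i^2\log i)$ possible counts.

Assume that all four hold and that $i$ is large. The vector $\nu$ used in a phase $j\in[\sqrt i,i]$ was computed in a phase of index at least $j/2$. It is therefore within $2j^{-1/3}$ of $\mu$ and orders the arms correctly. In phase $i$,
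$$Y_{n,k}-\nu_kM_{n,k}\le i^{3/2}+O(i^{5/3}\log i)<i^{7/4},$$
so there is no alarm.

Fix $k>N$. Since $h_k$ is smooth near $\mu$, in phase $j$ we have $h_k(\nu)=h_k(1+O(j^{-1/3}))<\log j$. By part 1 of Lemma 2, no weight of a set containing $k$ is truncated, and phase $j$ adds to $M_k$ at least
$$2j(1+j^{-1/8})\,h_k(\nu)\ \ge\ 2j\,h_k\big(1+\tfrac12i^{-1/8}\big).$$
Summing over $j\in[\sqrt i,i]$ gives $M_k\ge h_k(i^2-\sqrt i)(1+\frac12i^{-1/8})$.

It follows that $b_k=\mu_k+O(i^{-1/4})$, while $\theta=\mu_N+O(i^{-1/3})$. Hence $b_k<\theta$, and
$$M_k\,d(b_k,\theta)\ge i^2\big(1+\tfrac12i^{-1/8}-O(i^{-1/4})\big)\ge(i+3)^2 .$$
The test passes. ∎
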